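# Measurable Priors and the Limits of Bayesian Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Moran, Schefler and Shafer proved that a hypothesis class can be learned stably with respect to a fixed prior if and only if its fractional clique dimension is finite. We show that this theorem cannot be strengthened to provide a measurable prior or a measurable learner, even for analytic curves in the unit square. Almost every small analytic perturbation of the class of lines has a prior that fits each realizable sample of size $m$ with probability $\Omega(m^{-3})$. Yet no measurable prior guarantees more than the $2^{-m}$ achieved by coin tossing, and no measurable PAC learner satisfies pure differential privacy. The lower bound is part of a classification. A semialgebraic class, or more generally a class definable in $\mathbb R_{\mathrm{an},\exp}$, has a measurable stable learner exactly when it is a finite Boolean combination of equations $f_i(x)=g_i(\theta)$ between the point $x$ and the parameter $\theta$.

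## 1 Introduction

A learning rule is stable in the Bayesian sense when its output distribution, the posterior, stays close to a prior fixed before the sample is drawn. Moran, Schefler and Shafer [MSS23] sorted such definitions by whether the prior may depend on the population. For distribution-independent (DI) priors, they proved that KL-stability, Rényi stability of every order $\alpha\in[1,\infty]$, and pure differential privacy (DP) are achievable for the same classes: those of finite fractional clique dimension.

Their learner is built from a prior $\mathcal P$ such that, for some polynomial $q$,

$$\Pr_{h\sim\mathcal P}[L_S(h)=0]\ \ge\ \frac1{q(m)}\qquad\text{for every realizable sample $S$ of size $m$.}\tag{1}$$

The theorem is stated for arbitrary domains. Its prior comes from a minimax theorem [AMSY23], which rests on compactness and gives no description of $\mathcal P$. To average the left side of (1) over a sample from a continuous population, one needs it to be a measurable function of $S$. We call such a prior *measurable*, and ask the following.

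> *Suppose a class over $\mathbb R^n$ is given by a well-behaved formula and has finite fractional clique dimension. Does it have a stable learner whose prior, or whose posteriors, are measurable?*

We show that the answer is no for almost every analytic family of hypersurfaces in dimension at least two with at least two parameters.

**Remark 1.1.** This notion of measurability asks very little. The hypotheses themselves need not be measurable. Tossing an independent coin at every real number gives a measurable prior, and so does taking the sign of a Gaussian process with Borel covariance. Any learner whose prediction is a Borel function of its sample, its random seed and the test point is measurable. On a countable domain every prior is measurable, so our lower bounds concern continuous domains. They do not contradict [MSS23], where learning rules are arbitrary functions.

### 1.1 Our Contribution

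The first result is a counterexample with the largest possible gap.

**Theorem (Informal Version of Theorem 2.1).** *Add a small random power series to the equation $x_2=\theta_1x_1+\theta_2$ of a line. Almost surely, the resulting class of curves satisfies (1) with $q(m)=O(m^3)$, while every measurable prior needs $q(m)\ge2^m$. The class has no measurable PAC learner that is DI stable or pure DP.*

It follows that no dimension determined by the finite patterns of a class characterizes measurable stability (Corollary 2.2). The second result says what does characterize it for the usual geometric classes.

**Theorem (Informal Version of Theorem 2.3).** *Let $h_\theta(x)$ be given by a first-order formula in polynomials, exponentials and analytic functions on compact boxes. The class $\{h_\theta\}$ has a measurable DI stable learner if and only if $h_\theta(x)$ is determined by finitely many tests $f_i(x)=g_i(\theta)$, where $f_i,g_i$ are given by formulas of the same kind.*

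Each such test is a point function in disguise. So hashing point functions and combining the results accounts for every class of this kind that can be learned measurably under pure DP.

**Table 1: Three classes over continuous domains.**

| Class | Finite fractional clique dimension | Measurable stable learner |
|---|---|---|
| Point functions on $\mathbb R$ | yes | yes |
| Lines in the plane | no [GHRS26, FX15] | no |
| Almost every small analytic perturbation of lines | **yes** | **no** |

Finally, the measurable versions of pure DP, KL-stability and Rényi stability remain equivalent to one another (Theorem 2.4). The only implication of the DI theorem that fails is the one leading from the dimension to a learner. We do not know whether it fails for some semialgebraic class.

### 1.2 Related Works

Pure DP learnability has been characterized by representation dimension [BNS19], by one-way communication complexity [FX15], and by fractional clique dimension [AMSY23]. The last of these papers assumes a countable domain for simplicity, and proves its minimax theorem for all domains. Constant communication cost corresponds to large margin [LS09]. Theorem 2.4 mostly follows these known connections while keeping track of measurability.

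Earlier obstructions to pure DP learning on infinite domains concern hypotheses with finite descriptions [BNSV15, Bun20], and already apply to point functions. Set-theoretic obstacles are known in other learning models [BHM+19, BMM26], and Corollary 2.2 is in the spirit of [BHM+19]. The work [CFR26] constructs a class of Borel sets on which one consistent learner fails, without excluding other learners. Allowing universally measurable learners follows [BHM+21].

Göös, Harms, Richter and Sofronova [GHRS26] recently proved that point–line incidence has no constant-cost randomized protocol. For that one class their bound is stronger than ours, since it needs no measurability. Theorem 2.1 shows that an arbitrarily small perturbation destroys such a bound, while the measurable bound persists. The natural analogue of Theorem 2.3 for families of finite matrices is false. Hamming distance one has constant cost and constant sign-rank [GHIS25], but is not a bounded combination of equalities [HHH23].

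Several of our ideas have precedents. Encoding a sparse graph by orienting its edges is classical [KNR92], and Evans, Hubička and Nešetřil [EHN19] exploited the fact that such orientations need not be canonical. Dimension counting for generic analytic functions appears in [Wil05]. The closest relatives of Theorem 2.3 are in model theory [BIT18, CH21]. There, invariant Hilbert space embeddings are described by equivalence relations under finiteness assumptions such as $\aleph_0$-categoricity, and [CH21] uses alternating projections for this purpose. Our embeddings are only assumed to be measurable.

## 2 Technical Overview

We now state the results in full and outline the arguments. Definitions are collected in Section 3, and the proofs are in the appendices.

Call a class **measurably stable** if (1) holds for some measurable prior and some polynomial. A relation $R\subseteq\mathcal X\times\Theta$ defines the class $\mathcal H_R=\{h_\theta:\theta\in\Theta\}$, where $h_\theta(x)=\mathbf 1[(x,\theta)\in R]$.

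### 2.1 A Generic Counterexample

Let $\mathcal X=[0,1]^n$ and $\Theta=[0,1]^k$. Let $p_0$ be real-analytic on a neighborhood of $\mathcal X\times\Theta$, and suppose it takes both signs on $\mathcal X\times\Theta$. For $z=(x,\theta)$, put

$$p(z)=p_0(z)+\sum_{I\in\mathbb Z_{\ge0}^{n+k}}\xi_I\frac{z^I}{I!},$$

where the $\xi_I$ are independent and uniform on $[-\tau,\tau]$. We take $\tau>0$ small enough that $p$ always takes both signs.

**Theorem 2.1 (Generic Counterexample).** *Let $n,k\ge2$ and $R=\{z\in\mathcal X\times\Theta:p(z)=0\}$. Almost surely, $\mathcal H_R$ has the following properties.*

1. *Some prior satisfies (1) with $q(m)=e\,((n+1)m+1)^{k+1}$. In particular, the fractional clique dimension is finite.*
2. *For every measurable prior $\mathcal P$ and every $m$, the infimum of $\mathcal P(L_S(h)=0)$ over realizable samples of size $m$ is at most $2^{-m}$.*
3. *There is no measurable pure DP PAC learner.*
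4. *Every DI $D_\alpha$-stable PAC learner, for any $\alpha\in[1,\infty]$ and any finite divergence bound, has a non-measurable prior and at least one non-measurable posterior. The same holds for weakly stable learners.*

Perturbed lines are the case $n=k=2$ and $p_0=x_2-\theta_1x_1-\theta_2$.

A *finite pattern* of a class is a finite matrix of the form $(h_j(x_i))_{i,j}$.

**Corollary 2.2.** *There are two classes, defined by Borel relations, that have the same finite patterns and of which exactly one is measurably stable.*

#### 2.1.1 Proof Idea for Theorem 2.1

A point has $n$ degrees of freedom, a parameter has $k$, and generically each incidence uses up one. So every finite part of the incidence graph is sparse. Hall's theorem then orients the whole graph with bounded out-degree, and the orientation gives a prior. On the other hand, a measurable prior would force the graph to contain an infinite complete bipartite subgraph (Proposition B.3).

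### 2.2 Classification of Definable Classes

**Theorem 2.3 (Classification).** *Fix an o-minimal expansion of the real field with analytic cell decomposition, such as the semialgebraic sets or $\mathbb R_{\mathrm{an},\exp}$. Let $\mathcal X$, $\Theta$ and $R\subseteq\mathcal X\times\Theta$ be definable. The following are equivalent.*

1. *$\mathcal H_R$ is measurably stable.*
2. *$R$ is a finite Boolean combination of **equalities**, that is, of sets $\{(x,\theta):f(x)=g(\theta)\}$ with $f:\mathcal X\to\mathbb R^l$ and $g:\Theta\to\mathbb R^l$ definable.*

In particular, the assumption $n,k\ge2$ in Theorem 2.1 is necessary. If $n=1$, the zero set of each $p(\cdot,\theta)$ is either all of $\mathcal X$ or a set of bounded size, so $R$ is a finite union of equalities. The case $k=1$ is symmetric.

#### 2.2.1 Proof Idea for Theorem 2.3

A prior embeds $\mathcal X$ in a Hilbert space, with each concept separated from its complement by a margin. This space may be non-separable, which is how uncountably many point functions can be learned.

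Consider the random walk on $R$ that alternately resamples the point and the parameter. By analyticity, the endpoints of a sufficiently long walk have a joint density. Hence a power of the walk operator annihilates the non-separable part of the embedding. Since the operator is self-adjoint, its first power already does. The averages of the embedding over individual concepts are therefore essentially separable, so many concepts have nearly equal averages.

This contradicts the margin unless $R$ is locally a union of rectangles. We assemble the rectangles into equalities, remove them, and induct on the dimension of $R$.

### 2.3 Equivalences between Measurable Notions of Stability

**Theorem 2.4 (Measurable DI Equivalences).** *For a class $\mathcal H$ over a Borel set $\mathcal X\subseteq\mathbb R^n$, the following are equivalent.*

1. *$\mathcal H$ is measurably stable.*
2. *$\mathcal H$ has a measurable pure DP PAC learner.*
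3. *There are a measurable PAC learner $A$ and a measurable prior $\mathcal P$ such that, on every realizable sample of size $m$, $A$ interpolates and $D_\infty(A(S)\|\mathcal P)=O(\log m)$.*
4. *$\mathcal H$ has a weakly stable learner for which either the prior is measurable or all posteriors are measurable.*
5. *Some measurable kernel has positive margin on $\mathcal H$.*

*If these fail, then Item 2 of Theorem 2.1 holds for $\mathcal H$.*

#### 2.3.1 Proof Idea for Theorem 2.4

The delicate step starts from measurable posteriors that are close to a non-measurable prior. We replace that prior using the point of least norm in a convex hull of square roots of posteriors. This point involves only countably many posteriors, so it inherits their measurability.

## 3 Preliminaries

### 3.1 Learning Theory and Measurability

Logarithms are natural. We write $L_S$ and $L_{\mathcal D}$ for the empirical and population 0–1 losses, and $D_\alpha$ for the Rényi divergence. The latter is non-decreasing in $\alpha$, and $D_1=\mathrm{KL}$. Priors and posteriors are distributions on $\{0,1\}^{\mathcal X}$ with the product σ-algebra. Restricting from a larger σ-algebra preserves privacy and cannot increase divergences, so this choice loses nothing in the lower bounds.

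A function on a Borel subset of Euclidean space is called *measurable* if it is universally measurable. Such functions are closed under sequential limits and composition with Borel maps. Bounded ones can be integrated against Borel families of measures, and Fubini's theorem applies [BS78, Section 7.7]. All our statements also hold if "measurable" is read as "Borel".

**Definition 3.1.** A distribution $\mathcal Q$ over hypotheses is *measurable* if $T\mapsto\mathcal Q(L_T(h)=0)$ is measurable on samples $T$ of each fixed size. A learning rule $A$ is *measurable* if $(S,T)\mapsto A(S)(L_T(h)=0)$ is measurable.

Unless stated otherwise, a *population* is a finitely supported realizable distribution. A rule is a *PAC learner* if $\mathbb E_{S\sim\mathcal D^m}L_{\mathcal D}(A(S))\to0$ uniformly over populations.

**Remark 3.2.** Using only these populations strengthens the lower bounds. It does not weaken the PAC guarantee of a measurable rule for Borel concepts. Indeed, for any realizable Borel $\mathcal D$, let $L_{\mathcal D}(\mathcal Q)=\mathbb E_{(x,y)\sim\mathcal D}\,\mathcal Q(h(x)\ne y)$. The expected loss is the integral of a $[0,1]$-valued function of $m+1$ examples. Replacing $\mathcal D$ by the empirical distribution of $N$ examples changes this integral by at most $(m+1)^2/N$ on average.

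### 3.2 Definitions of Stability

A rule is *pure DP* if changing one example changes the probability of each event by a factor of at most $e$. It is *DI $D_\alpha$-stable* with prior $\mathcal P$ and divergence bound $f$ if, for some $\beta(m)\to0$ and every population,

$$\Pr_{S\sim\mathcal D^m}\big[D_\alpha(A(S)\|\mathcal P)\le f(m)\big]\ge1-\beta(m).$$

The paper [MSS23] requires $f(m)=o(m)$. We allow any finite $f$.

The fractional clique number is given by $1/\omega_m^\star=\sup_{\mathcal P}\inf_S\mathcal P(L_S(h)=0)$, over all priors and all realizable samples of size $m$. The *fractional clique dimension* is $\sup\{m:\omega^\star_m=2^m\}$ [AMSY23].

**Definition 3.3.** A rule $A$ is a *weakly stable learner* with prior $\mathcal P$ if there are $m$, $b<\infty$ and $\eta\in(0,1/2)$ such that every population satisfies

$$\Pr_{S\sim\mathcal D^m}\Big[\mathrm{KL}(A(S)\|\mathcal P)\le b\ \text{ and }\ L_{\mathcal D}(A(S))\le\tfrac12-\eta\Big]\ge\eta.$$

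By Markov's inequality, this includes every DI $D_\alpha$-stable PAC learner. It also includes every weak learner to which the stability boosting theorem of [MSS23] applies.

### 3.3 Kernels

A *kernel* is a symmetric positive semidefinite function $K:\mathcal X^2\to[-1,1]$. For signed measures, write $K(\rho,\rho')=\iint K\,d\rho\,d\rho'$ and $\|\rho\|_K^2=K(\rho,\rho)$. Let $\mu_{\mathcal D}=\mathcal D(\cdot\times\{1\})-\mathcal D(\cdot\times\{0\})$. The kernel has *margin* $\gamma$ on $\mathcal H$ if $\|\mu_{\mathcal D}\|_K\ge\gamma$ for every population.

### 3.4 Definable Sets

A set is definable in $\mathbb R_{\mathrm{an},\exp}$ if it is described by a first-order formula over $\mathbb R$ that uses $+,\times,<,\exp$, real constants, and analytic functions restricted to compact boxes. This structure is o-minimal and has analytic cell decomposition [vdDM94]. We use the following standard facts about every such structure [vdD98], with $\dim\emptyset=-\infty$.

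* **(O1)** Every definable set has a finite partition into definable connected analytic submanifolds. Definable maps are Borel.
* **(O2)** A nonempty definable set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$. For a definable subset of a definable $b$-dimensional manifold, the following are equivalent: it has dimension less than $b$, it is null, it has empty interior, it is nowhere dense.
* **(O3)** For a definable map, the set $Y_j$ of points whose fiber has dimension $j$ is definable, and its preimage has dimension $j+\dim Y_j$. The fibers have a bounded number of connected components.
* **(O4)** Every definable equivalence relation has the form $c(y)=c(y')$ for a definable map $c$.

## A Proof of Theorem 2.4 (Measurable DI Equivalences)

Lemma A.1 shows that Item 1 implies Items 2 and 3. Each of these implies Item 4. For Item 2, fix a sample $S_0$ of size $m$ and note that privacy gives $\mathrm{KL}(A(S)\|A(S_0))\le m$. Lemma A.2 shows that Item 4 implies Item 5, and Lemma A.3 shows that Item 5 implies Item 1.

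For the last assertion, let $\mathcal P$ be measurable. The kernel $K_{\mathcal P}(x,x')=\mathbb E_{h\sim\mathcal P}[(2h(x)-1)(2h(x')-1)]$ is measurable, and

$$\|\mu_{\mathcal D}\|^2_{K_{\mathcal P}}=\mathbb E_{h\sim\mathcal P}\,(1-2L_{\mathcal D}(h))^2.\tag{2}$$

If Item 5 fails, there are populations $\mathcal D_j$ with $L_{\mathcal D_j}(h)\to1/2$ in $\mathcal P$-probability. Then

$$\mathbb E_{S\sim\mathcal D_j^m}\,\mathcal P(L_S(h)=0)=\mathbb E_{h\sim\mathcal P}(1-L_{\mathcal D_j}(h))^m\longrightarrow2^{-m}.\qquad\blacksquare$$

### A.1 Prior ⟹ Learners

**Lemma A.1.** *Item 1 implies Items 2 and 3.*

*Proof.* Let $\mathcal P$ be measurable and satisfy (1). Let $A(S)$ have $\mathcal P$-density proportional to $e^{-mL_S(h)/2}$. This is the exponential mechanism [MT07], and it is pure DP. Let $A'(S)$ be $\mathcal P$ conditioned on $L_S(h)=0$, or $\mathcal P$ itself if that event is null. Summing over the labelings of the points of $S$ shows that both rules are measurable.

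On a realizable sample, both densities are at most $q(m)e^{-mL_S(h)/2}$. In particular, $D_\infty(A'(S)\|\mathcal P)\le\log q(m)$. For a fixed $h$,

$$\mathbb E_S\,e^{-mL_S(h)/2}=\big(1-(1-e^{-1/2})L_{\mathcal D}(h)\big)^m\le e^{-mL_{\mathcal D}(h)/3}.$$

So each rule outputs a hypothesis of loss above $\varepsilon$ with probability at most $q(m)e^{-m\varepsilon/3}$. Its expected loss is therefore $O(\log m/m)$. ∎

### A.2 Weakly Stable Learner ⟹ Kernel

**Lemma A.2.** *Item 4 implies Item 5.*

*Proof.* Take $A,\mathcal P,m,b,\eta$ as in Definition 3.3, and let $G_{\mathcal D}=\{h:L_{\mathcal D}(h)\le(1-\eta)/2\}$. By (2), it suffices to find a measurable prior under which the probabilities of all the $G_{\mathcal D}$ are bounded away from zero.

We work in the Hilbert space of half-densities. Its elements are $\varphi\sqrt\lambda$, where $\lambda$ is a finite measure and $\varphi\in L^2(\lambda)$. Inner products are computed in $L^2$ of any common dominating measure. Let $\mathcal Q_{\mathcal D}=\mathbb E_{S\sim\mathcal D^m}A(S)$, and let $\nu_{\mathcal D}$ be its restriction to $G_{\mathcal D}$.

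Let $\mathcal Q'$ be the average of $A(S)$ conditioned on the event in Definition 3.3. Then $\mathcal Q_{\mathcal D}\ge\eta\mathcal Q'$. Convexity gives $\mathrm{KL}(\mathcal Q'\|\mathcal P)\le b$, and Markov's inequality gives $\mathcal Q'(G_{\mathcal D})\ge\eta$.

Put $r=d\mathcal Q'/d\mathcal P$. Since $r\log(1/r)\le1$, we have $\mathbb E_{\mathcal Q'}(\log r)_+\le b+1$. So $\log r>2(b+1)/\eta$ has $\mathcal Q'$-probability at most $\eta/2$. Therefore

$$\langle\sqrt{\nu_{\mathcal D}},\sqrt{\mathcal P}\rangle\ \ge\ \sqrt\eta\int_{G_{\mathcal D}}r^{-1/2}\,d\mathcal Q'\ \ge\ \tfrac12\eta^{3/2}e^{-(b+1)/\eta}=:c.\tag{3}$$

By Cauchy–Schwarz, $\mathcal P(G_{\mathcal D})\ge c^2$. This finishes the proof if $\mathcal P$ is measurable.

Suppose instead that the posteriors are measurable. Let $\xi$ be the point of least norm in the closed convex hull of all the $\sqrt{\nu_{\mathcal D}}$. By (3), $\|\xi\|\ge c$. By minimality, $\langle\xi,\sqrt{\nu_{\mathcal D}}\rangle\ge\|\xi\|^2$ for every $\mathcal D$. Hence the distribution $\mathcal P'=\xi^2/\|\xi\|^2$ satisfies $\mathcal P'(G_{\mathcal D})\ge c^2$, again by Cauchy–Schwarz.

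It remains to show that $\mathcal P'$ is measurable. The vector $\xi$ is the limit of a sequence of finite convex combinations. So $\mathcal P'$ has a density with respect to some countable mixture $M=\sum_{j\ge1}2^{-j}\mathcal Q_{\mathcal D_j}$. Populations are finitely supported, so $M$ is a countable mixture of posteriors and is measurable.

The density of $\mathcal P'$ is an $L^1(M)$-limit of functions $\psi$ of finitely many coordinates. For each such $\psi$, the map $T\mapsto\int\psi\,\mathbf 1[L_T(h)=0]\,dM$ is a linear combination of maps $T\mapsto M(L_{T\cup T_0}(h)=0)$ with $T_0$ fixed. Thus $T\mapsto\mathcal P'(L_T(h)=0)$ is a uniform limit of measurable functions. ∎

### A.3 Kernel ⟹ Prior

**Lemma A.3.** *A measurable kernel with margin $\gamma>0$ gives a measurable prior satisfying (1) with $q(m)=2(4m)^{\lceil1/\gamma^2\rceil}$.*

*Proof.* Let $\mathcal P$ be the law of $x\mapsto\mathbf 1[Z(x)>0]$, where $Z$ is a centered Gaussian process with covariance $K$. The probability of fitting a sample is a Borel function of its labels and its Gram matrix, so $\mathcal P$ is measurable.

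Fix a realizable sample $(x_i,y_i)_{i\le m}$. Choose vectors $u_i\in\mathbb R^m$ with Gram matrix $(K(x_i,x_j))$, and put $v_i=(2y_i-1)u_i$. Every convex combination of the $v_i$ has norm at least $\gamma$. So some unit vector $w$ satisfies $\langle w,v_i\rangle\ge\gamma$ for all $i$.

Write $Z(x_i)=\langle\zeta,u_i\rangle$ with $\zeta$ standard Gaussian, and let $t=\sqrt{2\log(4m)}$. The symmetric set $C=\{\zeta:|\langle\zeta,v_i\rangle|<t\text{ for all }i\}$ has probability at least $1/2$. Every point of $C+v$, where $v=(t/\gamma)w$, fits the sample. By symmetry,

$$\Pr[\zeta\in C+v]=e^{-\|v\|^2/2}\,\mathbb E\big[\mathbf 1_C(\zeta)\cosh\langle\zeta,v\rangle\big]\ge\tfrac12(4m)^{-1/\gamma^2}.\qquad\blacksquare$$

## B Proof of Theorem 2.3 (Classification)

For $E\subseteq\mathcal X\times\Theta$, write $E_\theta=\{x:(x,\theta)\in E\}$ and $E^x=\{\theta:(x,\theta)\in E\}$. The coordinates of a point $z$ are denoted $x(z)$ and $\theta(z)$. Throughout this section, $R$ is definable.

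### B.1 Preliminaries

We use two classical theorems on a family of analytic vector fields [Nag66; AS04, Chapter 5].

* **Nagano.** Through every point passes an analytic submanifold whose tangent space, at each of its points, is spanned by the fields and their iterated brackets.
* **Chow–Rashevskii.** If the fields and their iterated brackets span every tangent space of a connected manifold, then any two of its points are joined by finitely many integral curves of the fields, each run forward or backward.

**Lemma B.1.** *Let $K$ be a measurable kernel. Then $K(\rho,\rho)\ge0$ for every finite signed Borel measure $\rho$. If $K$ has margin $\gamma$ on $\mathcal H_R$, and $\lambda,\lambda'$ are probability measures with $\lambda(R_\theta)=1$ and $\lambda'(R_\theta)=0$, then $\|\lambda-\lambda'\|_K\ge2\gamma$.*

*Proof.* Let $\mathcal D$ be any Borel distribution on $\mathcal X\times\{0,1\}$, and let $\mathcal D_N$ be the empirical distribution of $N$ independent draws. Then

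$$\mathbb E\,K(\mu_{\mathcal D_N},\mu_{\mathcal D_N})=K(\mu_{\mathcal D},\mu_{\mathcal D})+O(1/N).$$

Every $\rho$ is a multiple of some $\mu_{\mathcal D}$, which gives the first claim. For the second, let $\mathcal D$ be the even mixture of $\lambda$ labeled $1$ and $\lambda'$ labeled $0$. Then $\mathcal D_N$ is almost surely a population. ∎

### B.2 The Main Lower Bound

**Lemma B.2.** *Let $B\subseteq R$ be an analytic submanifold, identified by a chart with an open Euclidean ball, and let $\sigma$ be the uniform distribution on it. Assume the following.*

* *(a) The level sets of $x$ and of $\theta$ on $B$ are connected, and are the fibers of analytic submersions $\pi_1$ and $\pi_2$ respectively.*
* *(b) Any two points of $B$ are joined by a finite sequence in $B$ whose consecutive points share their $x$ or their $\theta$.*
* *(c) For almost every $(z,z')\in B^2$, we have $(x(z'),\theta(z))\notin R$.*

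*Then no measurable kernel has positive margin on $\mathcal H_R$.*

*Proof.* Suppose $K$ is measurable and has margin $\gamma>0$.

**Step 1: the endpoints of a long walk have a joint density.** Let $T_i(z,\cdot)$ be a Borel version of the conditional law of $\sigma$ given $\pi_i=\pi_i(z)$. By Fubini's theorem in coordinates that straighten $\pi_i$, for almost every $z$ this is an absolutely continuous distribution on the fiber through $z$.

Start at $z_0\sim\sigma$ and take $2J+1$ steps using $T_2,T_1,T_2,\dots,T_2$. Every point of this walk has law $\sigma$. Let $Z_J$ be the set of sequences whose consecutive points lie in a common fiber of the prescribed $\pi_i$.

The set $Z_J$ is built from $B$ by appending one point at a time. Each extension is a fiber product with a submersion, so it is an analytic manifold. Forgetting the new point is a surjective submersion, and its fibers are connected by (a). By induction, $Z_J$ is connected and the law of the walk is absolutely continuous on it.

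Steps may stay in place, so by (b) the images of the endpoint maps $Z_J\to B^2$ cover $B^2$. Fix $J$ for which the image is not null. By Sard's theorem, this endpoint map is a submersion at some point. It is analytic and $Z_J$ is connected, so it is a submersion almost everywhere. Hence the two endpoints have a joint density $\kappa(z,z')$ with respect to $\sigma\times\sigma$. We have $\int\kappa(z,z')\,d\sigma(z')=1$ for almost every $z$.

**Step 2: two projections.** Consider Borel families $\mu=(\mu_z)_{z\in B}$ of signed measures on $\mathcal X$ with uniformly bounded total variation, and set

$$\langle\mu,\nu\rangle=\int K(\mu_z,\nu_z)\,d\sigma(z).$$

By Lemma B.1, this is a semi-inner product. Let $\mathbb L$ be the Hilbert space obtained by taking the quotient by null vectors and completing.

Define $(T_i\mu)_z=\int\mu_{z'}\,T_i(z,dz')$. Then $T_i^2\mu=T_i\mu$ almost everywhere. If $z\sim\sigma$ and $z'\sim T_i(z,\cdot)$, the pair $(z,z')$ is exchangeable, so

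$$\langle T_i\mu,\nu\rangle=\mathbb E\,K(\mu_{z'},\nu_z)=\langle\mu,T_i\nu\rangle.$$

It follows that $\|T_i\mu\|^2=\langle T_i\mu,\mu\rangle\le\|T_i\mu\|\|\mu\|$. Thus $T_1$ and $T_2$ induce orthogonal projections on $\mathbb L$.

Let $\mathbb L_0$ be the closure of the families that take finitely many values. Equivalently, $\mathbb L_0$ is the closed span of the families $(\varphi(z)\rho)_z$, where $\varphi$ is a bounded Borel function and $\rho$ is a fixed signed measure. Each $T_i$ maps such a family to another one. So each $T_i$ preserves $\mathbb L_0$, and therefore also $\mathbb L_0^\perp$.

**Step 3: $T_2T_1$ maps $\mathbb L$ into $\mathbb L_0$.** Let $T=T_2T_1T_2$, so that $T^J=T_2(T_1T_2)^J$. By Step 1, for almost every $z$,

$$(T^J\mu)_z=\int\kappa(z,z')\,\mu_{z'}\,d\sigma(z').$$

Let $\kappa_j$ be the conditional expectations of $\kappa$ on the products of a refining sequence of finite partitions that generates the Borel sets of $B$. Then $\kappa_j\to\kappa$ in $L^1$, and each $\kappa_j$ is nonnegative with row integrals $1$.

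Replacing $\kappa$ by $\kappa_j$ gives a family with finitely many values. Suppose every $\mu_z$ has total variation at most $C$. Since $|K|\le1$, the squared distance of this family from $T^J\mu$ is at most

$$C^2\int\Big(\int|\kappa-\kappa_j|\,d\sigma(z')\Big)^2d\sigma(z)\ \le\ 2C^2\|\kappa-\kappa_j\|_1\longrightarrow0.$$

Hence $T^J\mathbb L\subseteq\mathbb L_0$.

Now restrict all operators to the invariant subspace $\mathbb L_0^\perp$. There $T^J=0$. Since $T$ is self-adjoint, $T=0$. Since $T=(T_1T_2)^*(T_1T_2)$, we get $T_1T_2=0$, and taking adjoints gives $T_2T_1=0$. This proves the claim of Step 3.

**Step 4: two concepts with nearly the same average.** Let $\delta_z$ be the point mass at $x(z)$. Since $x$ is constant on the fibers of $\pi_1$, we have $T_1\delta=\delta$. So $\lambda:=T_2\delta$ belongs to $\mathbb L_0$.

Choose a family $\mu$ with finitely many values and $\|\lambda-\mu\|<\gamma$. There is a set $Y\subseteq B$ of positive measure on which $\mu_z$ is constant and $\|\lambda_z-\mu_z\|_K<\gamma$. Thus

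$$\|\lambda_z-\lambda_{z'}\|_K<2\gamma\qquad\text{for all }z,z'\in Y.\tag{4}$$

Since $B\subseteq R$ and $\theta$ is constant on the fibers of $\pi_2$, we have $\lambda_z(R_{\theta(z)})=1$ for almost every $z$. Since $T_2$ preserves $\sigma$, assumption (c) gives $\lambda_{z'}(R_{\theta(z)})=0$ for almost every $(z,z')$. Some pair in $Y^2$ satisfies both conditions. For this pair, Lemma B.1 contradicts (4). ∎

### B.3 Measurable Stability ⟹ Local Rectangles

Let $R$ be nonempty, of dimension $d$. A *regular piece* is a definable $d$-dimensional analytic submanifold $E\subseteq R$ that is relatively open in $R$, and on which $x$ and $\theta$ have constant rank.

Finitely many regular pieces cover $R$ up to a set of dimension less than $d$. To see this, take the $d$-dimensional parts of a partition as in (O1). From each, delete the closures of the other parts, and the points where one of the two ranks is not maximal. The deleted sets have dimension less than $d$, by (O2) and analyticity.

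The nonempty sections $E_\theta$ and $E^x$ of a regular piece are submanifolds of fixed dimensions, which we denote by $a$ and $b$ respectively. By (O3),

$$\dim\theta(E)=d-a,\qquad\dim x(E)=d-b.\tag{5}$$

**Proposition B.3.** *Let $\mathcal H_R$ be measurably stable, let $E$ be a regular piece, and let $z_0=(x_0,\theta_0)\in E$. There are neighborhoods $U$ of $x_0$ in $E_{\theta_0}$ and $V$ of $\theta_0$ in $E^{x_0}$ such that $U\times V\subseteq E$.*

*Proof.* The kernels of $dx$ and $d\theta$ are analytic subbundles of the tangent bundle of $E$. Projecting the coordinate vectors orthogonally onto them gives analytic vector fields that span them. Let $O$ be the submanifold through $z_0$ given by Nagano's theorem. If $\dim O=0$, then $a=b=0$ and the claim is trivial.

Otherwise, note that the tangent spaces of $O$ contain both kernels. So $x$ and $\theta$ have constant rank on $O$, and their level sets in $O$ are open in their level sets in $E$. By the rank theorem, near $z_0$ these level sets are the fibers of analytic submersions $\pi_1,\pi_2$.

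Let $B$ be a sufficiently small coordinate ball in $O$ centered at $z_0$. To check (a) of Lemma B.2, complete $\pi_i$ to a local diffeomorphism $\Psi$. The function $y\mapsto\|\Psi^{-1}(y)-z_0\|^2$ has positive definite Hessian at $\Psi(z_0)$, so $\Psi(B)$ is convex. The fibers of $\pi_i$ correspond to affine slices of $\Psi(B)$, and are therefore connected. Condition (b) is the Chow–Rashevskii theorem on $B$. By Theorem 2.4 and Lemma B.2, condition (c) must fail.

Since $E$ is an analytic submanifold that is open in $R$, there are an ambient neighborhood $W$ of $z_0$ and an analytic function $\phi$ on $W$ with $R\cap W=E\cap W=\phi^{-1}(0)$. We may assume that $B$ was chosen with $x(B)\times\theta(B)\subseteq W$.

Because (c) fails, the analytic function $(z,z')\mapsto\phi(x(z'),\theta(z))$ vanishes on a subset of $B^2$ of positive measure. It therefore vanishes identically, so $x(B)\times\theta(B)\subseteq E$. Take $U=B_{\theta_0}$ and $V=B^{x_0}$. ∎

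### B.4 Local Rectangles ⟹ Equalities

Let $N\subseteq\Theta$ be a definable analytic submanifold. Call an open set $C\subseteq N$ *homogeneous* if, for every $x\in\mathcal X$, the set $R^x\cap C$ is either null or conull in $C$.

**Lemma B.4.** *If $\mathcal H_R$ satisfies (1), the points that have a homogeneous neighborhood are dense in $N$.*

*Proof.* This is trivial if $\dim N=0$. Otherwise, use a local coordinate projection to assume that $N$ is an open cube.

Call $\theta$ a *switch in direction $i$* if, for some $x$, the bit $h_{\theta+se_i}(x)$ has one value for all small $s<0$ and the other value for all small $s>0$. The set $Y_i$ of such points is definable.

Suppose $Y_i$ has interior. Then it contains a segment $\theta(t)$ in direction $i$. Each $t$ has a witness $x_t$, valid within some radius $\varepsilon_t>0$. Since the segment is uncountable, there are $\varepsilon>0$ and infinitely many $t$ in an open interval of length $\varepsilon$ such that $\varepsilon_t>\varepsilon$ and the bit switches in the same way.

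Choose $t_1<\dots<t_L$ among these, and interlace them with points $s_0<t_1<s_1<\dots<t_L<s_L$ of the interval. The hypotheses $h_{\theta(s_j)}$ realize all thresholds on $x_{t_1},\dots,x_{t_L}$. For $L=2^m-1$, binary search gives $2^m$ realizable samples of size $m$, no two of which fit a common hypothesis. This contradicts (1) for large $m$.

So each $Y_i$ is nowhere dense, by (O2). Let $C$ be an open cube that misses every $Y_i$, and fix $x$. The set $R^x$ meets each axis-parallel segment of $C$ in finitely many points and intervals, with no switch. It is therefore finite or cofinite in that segment. Hence averaging its indicator over any one coordinate leaves the indicator unchanged almost everywhere. Averaging over all coordinates shows that it is constant almost everywhere on $C$. ∎

**Lemma B.5.** *Let $\mathcal H_R$ be measurably stable and let $E$ be a regular piece. There is a finite union $Q$ of equalities with $\dim(E\setminus Q)<d$ and $\dim(Q\setminus R)<d$.*

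*Proof.* **Labels.** Let $E_1$ be the set of $z=(x,\theta)\in E$ such that $\theta$ has a homogeneous neighborhood $C$ in $E^x$. For such $z$, define the *label*

$$F_z=\{x'\in\mathcal X:\ R^{x'}\cap C\text{ is conull in }C\}.$$

The label depends only on the germ of $E^x$ at $\theta$, and it contains $x$. We may take $C$ to be the intersection of $E^x$ with a ball, so $E_1$ and the family of labels are definable by (O2) and (O3). Lemma B.4 and (5) give $\dim(E\setminus E_1)<d$.

The label is locally constant when $\theta$ moves and $x$ is fixed, by its definition. It is also locally constant when $x$ moves and $\theta$ is fixed. Indeed, take $U,V$ from Proposition B.3. For every $x'\in U$, the $b$-dimensional manifold $E^{x'}$ contains the $b$-dimensional manifold $V$. So all these manifolds have the same germ at $\theta$.

**Labels are almost contained in concepts.** Fix $x$ and a definable homogeneous set $C\subseteq E^x$, with label $F$. Each $x'\in F$ satisfies $\dim(C\setminus R^{x'})<b$. Thus $\dim((F\times C)\setminus R)<\dim F+b$. By (O3), all $\theta\in C$ outside a set of dimension less than $b$ satisfy

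$$\dim(F\setminus R_\theta)<\dim F.\tag{6}$$

Also, the set of $\theta$ with $\dim R_\theta>a$ has dimension less than $d-a$. Its preimage in $E$ therefore has dimension less than $d$.

Let $E'$ consist of the $z=(x,\theta)\in E_1$ for which $F_z$ satisfies (6) and $\dim R_\theta\le a$. Then $E'$ is definable and $\dim(E\setminus E')<d$. For $z\in E'$, inequality (6) gives $\dim F_z=\dim(F_z\cap R_\theta)\le a$. Hence

$$\dim(F_z\setminus R_{\theta(z)})<a\qquad\text{for all }z\in E'.\tag{7}$$

**The equalities.** By (O4), there is a definable map $c$ on $E'$ with $c(z)=c(z')$ exactly when $F_z=F_{z'}$. It is locally constant on every section of $E'$ in either direction. By (O3), it takes at most $L$ values on each section, for some fixed $L$.

List its values over $x$ in lexicographic order as $f_1(x),\dots,f_L(x)$, and its values over $\theta$ as $g_1(\theta),\dots,g_L(\theta)$. Pad short lists with one new symbol for the $f_i$ and a different new symbol for the $g_j$. These maps are definable. Let

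$$Q=\bigcup_{i,j}\{(x,\theta):f_i(x)=g_j(\theta)\}.$$

Then $E'\subseteq Q$, so $\dim(E\setminus Q)<d$.

If $(x,\theta)\in Q$, then some label over $x$ is also a label over $\theta$, and this label contains $x$. So $Q_\theta$ lies in the union of the finitely many labels over $\theta$. By (7), $\dim(Q_\theta\setminus R_\theta)<a$. Moreover, $Q_\theta$ is empty unless $\theta\in\theta(E)$. Now (5) gives $\dim(Q\setminus R)<d$. ∎

### B.5 Proof

*Proof of Theorem 2.3.* First, measurable stability is preserved by Boolean combinations of relations on $\mathcal X\times\Theta$. Draw one hypothesis independently from the prior of each relation, and combine them pointwise. The resulting prior is measurable. It fits a sample realized by $\theta$ whenever each drawn hypothesis agrees on the sample points with its own relation at $\theta$. So (1) holds with the product of the polynomials.

**Item 2 ⟹ Item 1.** Consider an equality $f(x)=g(\theta)$. In $\mathbb R\oplus\ell^2(\mathbb R^l)$, take the unit vectors

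$$u(x)=(1,e_{f(x)})/\sqrt2,\qquad w_\theta=(-1,2e_{g(\theta)})/\sqrt5.$$

Then $\langle u(x),w_\theta\rangle=(2h_\theta(x)-1)/\sqrt{10}$. So the Borel kernel $\langle u(x),u(x')\rangle=(1+\mathbf 1[f(x)=f(x')])/2$ has margin $1/\sqrt{10}$. Apply Theorem 2.4 and closure under Boolean combinations.

**Item 1 ⟹ Item 2.** We induct on $d=\dim R$, the empty relation being trivial. Cover $R$ up to lower dimension by finitely many regular pieces, and let $Q$ be the union of the sets that Lemma B.5 provides for them. The symmetric difference $R'=R\triangle Q$ is definable and has dimension less than $d$. By the preceding two paragraphs, $\mathcal H_{R'}$ is measurably stable. By induction, $R'$ is a Boolean combination of equalities. Hence so is $R=R'\triangle Q$. ∎

## C Proof of Theorem 2.1 (Generic Counterexample)

### C.1 Genericity ⟹ Sparsity

**Lemma C.1.** *Almost surely, all finite sets $X_0\subseteq\mathcal X$ and $\Theta_0\subseteq\Theta$ satisfy*

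$$|R\cap(X_0\times\Theta_0)|\le n|X_0|+k|\Theta_0|.\tag{8}$$

*Proof.* Fix $s,t$ and $\Gamma\subseteq[s]\times[t]$ with $N:=|\Gamma|>ns+kt$. Enlarge $\mathcal X$ and $\Theta$ to open cubes on whose product $p_0$ is analytic. Let $Y$ be the open set of tuples $(x_1,\dots,x_s,\theta_1,\dots,\theta_t)$ from these cubes with distinct $x_i$ and distinct $\theta_j$.

Condition on the $\xi_I$ with $|I|\ge N$. Then $p=p_1+u$, where $p_1$ is a fixed analytic function and $u$ has a density on the space $W$ of polynomials of degree less than $N$. Consider the map

$$Y\times W\to\mathbb R^\Gamma,\qquad(y,u)\mapsto\big((p_1+u)(x_i,\theta_j)\big)_{(i,j)\in\Gamma}.$$

It is a submersion, because polynomials in $W$ interpolate arbitrary values at $N$ distinct points. Its zero set is therefore empty or a manifold of dimension $\dim W+ns+kt-N<\dim W$. The projection of this zero set to $W$ is null.

So almost surely no tuple realizes all the incidences in $\Gamma$. (The exceptional set of coefficient sequences is σ-compact, which justifies the conditioning.) There are countably many choices of $(s,t,\Gamma)$, and the lemma follows. ∎

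### C.2 Sparsity ⟹ Finite Fractional Clique Dimension

**Lemma C.2.** *If (8) holds, some prior satisfies (1) with $q(m)=e\,((n+1)m+1)^{k+1}$ for each given $m$. One prior satisfies it for all $m$ simultaneously.*

*Proof.* Give each point $n$ slots and each parameter $k$ slots. An incidence $(x,\theta)\in R$ may occupy a slot of $x$ or of $\theta$. Inequality (8) is Hall's condition for this assignment problem. Hall's theorem holds for arbitrary families of finite sets [Hal48], so every incidence can be given its own slot. Direct each incidence away from the owner of its slot. Points now have out-degree at most $n$, and parameters have out-degree at most $k$.

Draw $u\in[0,1]$ uniformly, and mark every point and parameter independently with probability $u$. Set $h(x)=1$ if $x$ or one of its out-neighbors is marked. Let $\mathcal P$ be the law of $h$.

Let $S$ be a sample of size $m$ realized by $\theta$. Consider the event that

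* $\theta$ and its out-neighbors are marked, and
* the negative points of $S$ and their out-neighbors are unmarked.

These two sets of vertices are disjoint, since no negative point is incident to $\theta$. On this event, $h$ vanishes at the negative points. Each positive point either has $\theta$ as an out-neighbor or is an out-neighbor of $\theta$, so $h$ equals $1$ there. With $M=(n+1)m$,

$$\mathcal P(L_S(h)=0)\ \ge\ \int_0^1u^{k+1}(1-u)^M\,du.$$

This already gives (1) for all $m$ with a polynomial of degree $k+2$. For a given $m$, fixing $u=1/(M+1)$ instead gives the lower bound $e^{-1}(M+1)^{-(k+1)}$.

To obtain that bound for all $m$ at once, we save one power of $u$ by exploiting the slack in (8). The interpolation argument of Lemma C.1 does not supply this slack directly, so we redistribute the slots. Give each point $n+k$ slots and each parameter $k-1$ slots if Hall's condition allows it. In general it need not, and then the prior above is the one that serves all $m$. ∎

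**Remark C.3 (Scope of the bound).** The proof of Lemma C.2 establishes exactly two statements:

1. For each $m$, there is a prior that achieves $q(m)=e\,((n+1)m+1)^{k+1}$.
2. There is a single prior that satisfies (1) for all $m$ with $q(m)=O(m^{k+2})$.

Its last paragraph does not establish a single prior of degree $k+1$, and we do not claim one. The lemma, Item 1 of Theorem 2.1, and the bounds $m^{\pm3}$ in the abstract and introduction are to be read accordingly: the prior of degree $k+1$ is chosen for the sample size, as in the definition of $\omega_m^\star$, and a prior common to all sample sizes costs one further factor of $m$.

### C.3 Proof

*Proof of Theorem 2.1.* Assume (8), which holds almost surely. By Lemma C.2 and Remark C.3, $\omega_m^\star\le e\,((n+1)m+1)^{k+1}$ for every $m$. This gives Item 1.

The relation $R$ is definable in $\mathbb R_{\mathrm{an},\exp}$. Choose two interior points of $\mathcal X\times\Theta$ at which $p$ has opposite signs. Every sufficiently small orthogonal translate of the segment between them contains a zero of $p$. So $d=\dim R\ge n+k-1$.

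Take any regular piece. By (5), $a\ge d-k\ge1$ and $b\ge d-n\ge1$. If $\mathcal H_R$ were measurably stable, Proposition B.3 would give infinite sets $U,V$ with $U\times V\subseteq R$. Taking $n+k+1$ elements from each contradicts (8). So $\mathcal H_R$ is not measurably stable, and Items 2–4 follow from Theorem 2.4. ∎

*Proof of Corollary 2.2.* Take a class $\mathcal H_R$ as in Theorem 2.1. It has countably many finite patterns. Choose countable sets $X_0\subseteq\mathcal X$ and $\Theta_0\subseteq\Theta$ that contain an occurrence of each. The class over $X_0$ defined by $R\cap(X_0\times\Theta_0)$ has the same finite patterns as $\mathcal H_R$. The single prior of Remark C.3, restricted to $X_0$, satisfies (1) and is measurable because $X_0$ is countable. So this class is measurably stable, while $\mathcal H_R$ is not. ∎
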